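# Burn-in of AutoStep MALA: The cost of searching by doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoStep MALA chooses a step size at each iteration by doubling or halving an initial guess $\theta_0$, and moves only if the same search, run backwards from the proposal, makes the same choice. It is designed to be insensitive to $\theta_0$ and to recover from a poor initialization. We ask how long this recovery takes in dimension $d$, and find that the answer depends on the ratio 2 used in the search. Out of equilibrium, a backward step of twice the selected size has almost no energy error, so the two searches almost never agree. For a class of targets that includes Gaussians, products, and logistic regression posteriors, we prove that leaving a cold start takes $\Omega(d^3)$ iterations over a wide range of $\theta_0$. For the standard Gaussian we obtain matching bounds: the mixing time is $\Theta(d^3)$ at the default $\theta_0=1$, and no $\theta_0\le1$ brings it below $d^{3/4}$, up to logarithms. With ratio 3, the mixing time is $\Theta(\sqrt d)$ for every $\theta_0\le 1$. This order is optimal among all selection rules on a geometric grid, and MALA does not attain it with any fixed step size.

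## 1 Introduction

The Metropolis-adjusted Langevin algorithm (MALA) (Rossky et al., 1978) is a standard gradient-based Markov chain Monte Carlo (MCMC) method. Its performance depends on a leapfrog step size $\theta$, and the right value changes during a run. On product targets in dimension $d$, the best choice in stationarity is of order $d^{-1/6}$ (Roberts & Rosenthal, 1998). A chain started away from the typical set may instead need $\theta$ of order $d^{-1/4}$, and it then evolves on a time scale of $\sqrt d$ iterations (Christensen et al., 2005; Jourdain et al., 2014). Burn-in is therefore a natural test for a method that selects its own step size.

Existing work on this problem falls into three groups. For fixed step sizes there are sharp warm-start mixing bounds (Chewi et al., 2021; Wu et al., 2022) and cold-start lower bounds (Lee et al., 2021). For step sizes drawn independently of the state there are spectral gap bounds and scaling limits (Grazzi et al., 2026; Qin, 2026). For gradient-based samplers that search for a step size at each iteration (Kleppe, 2016; Biron-Lattes et al., 2024; Bou-Rabee et al., 2024; Tran et al., 2026), the theory mostly concerns correctness. Several of these samplers use a *reversibility check*, which rejects a proposal when the forward and backward searches disagree. Tran et al. (2026) study the frequency of such rejections numerically.

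The closest work is AutoStep MCMC (Liu et al., 2025) and its predecessor autoMALA (Biron-Lattes et al., 2024). The autoMALA paper reports that the check can fail almost always after an arbitrary initialization, and inserts unadjusted steps as a remedy. Liu et al. remove those steps by making the selection criterion symmetric, and prove irreducibility and aperiodicity. They also give evidence that a poor initial step size $\theta_0$ costs only a factor $|\log\theta_0|$, although a one-dimensional experiment in their appendix shows MALA's acceptance probability decaying in the tails. We know of no earlier bound on the burn-in of autoMALA or AutoStep MALA.

In this work, we show that the burn-in of AutoStep MALA is governed by a constant that is not usually regarded as a parameter: the ratio $r$ between successive trial step sizes. For $r$ between about $1.84$ and $2.10$, the check fails with probability tending to one at cold starts of a broad class of targets, unless $\theta_0$ is nearly right already. On the standard Gaussian, the default algorithm mixes in $\Theta(d^3)$ iterations. Random-walk Metropolis needs only order $d$, up to logarithms (Andrieu et al., 2024). Changing $r$ from 2 to 3 removes the failure and gives the optimal order $\sqrt d$, uniformly in $\theta_0\le1$. Proofs are in Appendix A.

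## 2 Background

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$, and write $g=\nabla U$ and $H=\nabla^2U$. We use the identity mass matrix; any other fixed choice reduces to this one by a linear change of variables. MALA draws $z\sim\mathcal N(0,I_d)$ and applies the volume-preserving involution $f_\theta(x,z)=(x',z')$, where
$$
x'=x+\theta z-\tfrac{\theta^2}{2}g(x),\qquad z'=-z+\tfrac\theta2\big(g(x)+g(x')\big).
$$
It accepts $x'$ with probability $\min\{1,e^{\ell(x,z,\theta)}\}$, where
$$
\ell(x,z,\theta)=U(x)-U(x')+\tfrac12\|z\|^2-\tfrac12\|z'\|^2 .
$$

AutoStep also draws $(a,b)$ uniformly from $\{0<a<b<1\}$. It then looks for a step size at which $|\ell|$ lies roughly between $\beta=|\log b|$ and $\alpha=|\log a|$. Thus $\beta<\alpha$ are the order statistics of two independent standard exponential variables.

With $(x,z)$ understood, we write
$$
\ell(t)=\ell(x,z,t),\qquad \ell_\theta(t)=\ell(f_\theta(x,z),t)
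$$
for the values seen by the forward search and by the backward search after a step of size $\theta$. Note that $\ell_\theta(\theta)=-\ell(\theta)$.

## 3 AutoStep MALA with a General Search Ratio

### 3.1 Step size selection

Fix $\theta_0>0$ and $r>1$, and call $\theta_j=\theta_0r^j$, $j\in\mathbb Z$, the *grid points*. The selector is
$$
\mu(x,z,\alpha,\beta)=\begin{cases}
\min\{j\ge1:|\ell(\theta_j)|\ge\beta\}-1, & |\ell(\theta_0)|<\beta,\\
\max\{j\le-1:|\ell(\theta_j)|\le\alpha\}, & |\ell(\theta_0)|>\alpha,\\
0,&\text{otherwise.}
\end{cases}
$$
One iteration from $X_n=x$ has three steps.

1. **Selection:** Draw $z,\alpha,\beta$ and compute $j=\mu(x,z,\alpha,\beta)$.
2. **Check:** Set $(x',z')=f_{\theta_j}(x,z)$. Stay at $x$ unless $\mu(x',z',\alpha,\beta)=j$.
3. **Accept:** Move to $x'$ with probability $\min\{1,e^{\ell(\theta_j)}\}$.

A search that does not terminate counts as a rejection. For $r=2$ this is the AutoStep MALA kernel of Liu et al. (2025). For every $r$ it is a Metropolis step with an involutive proposal and refreshed auxiliary variables, so it is $\pi$-reversible. General ratios are familiar from backtracking line searches. Our interest is in their effect on the order of the mixing time.

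### 3.2 Resonant and safe ratios

We first describe the mechanism informally. After a step of size $\theta$, a backward step of size $2\theta$ lands close to the point that the momentum $-z$ would have proposed. Out of equilibrium, the leading part of the energy error is even in $z$, so it cancels between these two points. Proposition 4.3 will show that, for a number $\Psi$ of order $d$,
$$
\ell(t)\approx\Psi t^4,\qquad \ell_\theta(t)\approx\Psi t^3(t-2\theta).
$$
A step $\theta\ne\theta_0$ can pass the check only if $|\ell_\theta(r\theta)|>|\ell(\theta)|$. This suggests the following definition.

**Definition 3.1.** Let $\psi(v)=v^3|v-2|$. A ratio $r>1$ is *resonant* if $\psi(r)<1$, and *safe* if $\psi(r^k)>1$ for all integers $k\ge1$.

The resonant ratios form the interval $(1.839\ldots,\,2.106\ldots)$. The ratio $3/2$ and all $r\ge2.11$ are safe.

For resonant $r$, the check can pass only through fluctuations of $\ell$, which have order $\theta^3\sqrt d$. These matter only when $\theta\lesssim d^{-1/2}$, where $|\ell|\lesssim1/d$. A downward search reaches such a step only if $\alpha\lesssim1/d$, which has probability of order $d^{-2}$. About $d$ such steps are needed to travel a distance $\sqrt d$, for a total of $d^3$ iterations.

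## 4 Theoretical Analysis

Throughout, $c,C,C_0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $r$ and on the constant $L$ below. All statements are for $d$ sufficiently large in terms of $r$ and $L$.

### 4.1 Escape from a cold start

Our first assumption concerns the target. It requires neither convexity nor independence.

**Assumption 4.1.** $U(x)=\sum_{i=1}^NV_i(A_i^\top x)$ with $N\le Ld$. The matrix $A$ with rows $A_i^\top$ has operator norm at most $L$. Each $V_i$ is $C^5$, with $|V_i^{(k)}|\le L$ for $2\le k\le5$.

We measure the departure from equilibrium by
$$
\Psi=\tfrac18\big(g^\top Hg-\|H\|_F^2-2g^\top\nabla\Delta U+\Delta^2U\big).
$$
This is the Langevin generator $\Delta-g^\top\nabla$ applied to $(2\Delta U-\|g\|^2)/16$, so it has mean zero under $\pi$. For product targets, it is the quantity whose sign determines the transient scaling of MALA in Jourdain et al. (2014).

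**Assumption 4.2.** The initial state satisfies $\|g(x_0)\|^2\le Ld$, $\ \|Ag(x_0)\|_4^4\le Ld$, and $|\Psi(x_0)|\ge d/L$.

Let $B_\varepsilon=\{x:\|x-x_0\|\le\varepsilon\sqrt d\}$. The next result makes the approximation of Section 3.2 precise. Since $\ell_0(t)=\ell(x,-z,t)$ has the law of $\ell(t)$, the case $\theta=0$ covers the forward search.

**Proposition 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. Let $\varepsilon\le1$, $x\in B_\varepsilon$, $\theta\in[0,1]$, $t\in(0,1]$, and $u=\max\{\theta,t\}$. Then for all $m\ge1$,*
$$
\begin{aligned}
|\mathbb E\ell_\theta(t)-\Psi(x_0)t^3(t-2\theta)|&\le C(u+\varepsilon)u^4d,\\
\|\ell_\theta(t)-\mathbb E\ell_\theta(t)\|_{L^m}&\le C_mu^3\sqrt d,\\
\mathbb E|\ell_\theta(t)|&\le Ct^2d .
\end{aligned}
$$

This yields a dichotomy for the first exit time $\tau$ from $B_\varepsilon$.

**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 hold. There are $\varepsilon,\theta_*>0$, depending only on $r$ and $L$, such that $\pi(B_\varepsilon)\le2^{-d}$ and the following hold for $\theta_0\le\theta_*$.*

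*(a) If $r$ is resonant, then $\mathbb P(\tau\le n)\le Cn/T$ for all $n$, where*
$$
T=\begin{cases}d^2(1+\theta_0\sqrt d)^{-6},&\theta_0\le d^{-1/4},\\ d^3,&\theta_0\ge C_0(\log d/d)^{1/4}.\end{cases}
$$
*In the second case, the probability of moving from any $x\in B_\varepsilon$ is at most $Cd^{-2}$.*

*(b) If $r$ is safe, then the probability of moving from any $x\in B_\varepsilon$ is at least $c$, and $\mathbb P(\tau\le C\sqrt d)\ge0.9$.*

In case (a), the law of $X_n$ is at total variation distance at least $1-Cn/T-2^{-d}$ from $\pi$. The range with $T=d^3$ includes $\theta_0\asymp d^{-1/6}$, the order that is optimal in stationarity on product targets.

### 4.2 Mixing time

We next show that the exponent 3 is sharp, and follow the chain all the way to equilibrium. For $\pi=\mathcal N(0,I_d)$ and a kernel $K$, define
$$
t_{\rm mix}=\min\big\{n:\|K^n(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\ \text{ whenever }\ d/2\le\|x\|^2\le2d\big\}.
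$$

**Theorem 4.5.** *Let $\pi=\mathcal N(0,I_d)$ and $0<\theta_0\le1$.*

*(a) If $r$ is resonant, and in particular if $r=2$, then*
$$
t_{\rm mix}\asymp\begin{cases}
d^2,&\theta_0\le d^{-1/2},\\
d^{-1/2}\theta_0^{-5},&d^{-1/2}\le\theta_0\le d^{-1/4},\\
d^3,&C_0(\log d/d)^{1/4}\le\theta_0\le1 .
\end{cases}
$$
*Moreover, $t_{\rm mix}\ge c\,d^{3/4}(\log d)^{-5/4}$ for every $\theta_0\le1$.*

*(b) If $r$ is safe, and in particular if $r=3$, then $t_{\rm mix}\asymp\sqrt d$, uniformly in $\theta_0$.*

For $r=2$, increasing $\theta_0$ from $d^{-1/4}$ by a factor of order $(\log d)^{1/4}$ raises the mixing time from $d^{3/4}$ to $d^3$. Even the best $\theta_0$ is polynomially slower than a safe ratio. The appropriate step size grows as the chain approaches the typical set, and the check prevents the chain from following it.

### 4.3 Optimality

The AutoStep framework allows the step size to be drawn from any distribution $\eta(\cdot\mid x,z,a,b)$. The acceptance probability is then
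$$
\min\Big\{1,\ e^{\ell(\theta)}\,\frac{\eta(\theta\mid f_\theta(x,z),a,b)}{\eta(\theta\mid x,z,a,b)}\Big\}.
$$
No such rule on the grid improves on a safe ratio.

**Proposition 4.6.** *Let $\pi=\mathcal N(0,I_d)$. For every $\theta_0>0$ and every $\eta$ supported on the grid, $t_{\rm mix}\ge c\sqrt d$. For MALA with any fixed step size, $t_{\rm mix}\ge c\sqrt{d\log d}$.*

The second bound is in the spirit of Lee et al. (2021). Both bounds count iterations. An AutoStep iteration needs one gradient evaluation for each grid point it tries, so we do not claim an advantage in gradient evaluations over a well-tuned fixed step size.

## 5 Examples

**Gaussians.** Let $\pi=\mathcal N(0,H^{-1})$ with $\|H\|=O(1)$ and $\operatorname{tr}H^2\asymp d$, and take $A=H^{1/2}$. Then $8\Psi(x)=x^\top H^3x-\operatorname{tr}H^2$. For fixed $s\ne1$, a draw $x_0\sim\mathcal N(0,sH^{-1})$ satisfies Assumption 4.2 with probability tending to one. When $H=I_d$, so does a uniform draw from $[-2,2]^d$.

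**Logistic regression.** Assumption 4.1 holds with a standard Gaussian prior, $O(d)$ observations, and a design matrix of bounded operator norm. Here $g^\top Hg\ge\|g\|^2$, while the other terms of $\Psi$ are $O(d+\sqrt d\|g\|)$. The condition on $\Psi(x_0)$ therefore holds once the distance from $x_0$ to the mode is a large enough multiple of $\sqrt d$.

**Starting at the mode.** The effect can be seen without asymptotics. Let $\pi=\mathcal N(0,I_d)$, $x=0$, $r=2$, and $\theta_0=1$. Direct calculation gives
$$
\ell(\theta)=-\theta^4\|z\|^2/8,\qquad \ell_\theta(2\theta)=-\theta^6(1+\theta^2/2)\|z\|^2 .
$$
For $\theta\le1/4$ the second value is smaller in magnitude, so the check always fails. A step $\theta\ge1/2$ is selected only if $\alpha\ge\|z\|^2/128$, and is accepted with probability at most $e^{-\|z\|^2/128}$. Hence the probability of moving is at most $2\,\mathbb Ee^{-\|z\|^2/64}=2(33/32)^{-d/2}$. For $d=1000$ this is below $5\times10^{-7}$.

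## 6 Conclusion

We showed that the search ratio determines the polynomial order of the burn-in of AutoStep MALA. On the standard Gaussian with the default $\theta_0$, doubling gives $d^3$ and tripling gives the optimal $\sqrt d$. The same separation holds for the time to leave a cold start on a broad class of targets, when $\theta_0$ is a small constant.

Our results concern the kernel with fixed $\theta_0$ and mass matrix. They do not cover the round-based tuning of Liu et al. (2025), which may avoid the slow regime by repeatedly moving $\theta_0$. They do show that for $r=2$ the value of $\theta_0$ affects the order of convergence, and not only the cost of the search. Extending the full mixing bound for safe ratios beyond the standard Gaussian remains open.

## Appendix A Proofs

### A.1 Forward and backward energy errors

**Proof of Proposition 4.3.** Write $g=g(x)$, $\gamma=Ag$, $\zeta=Az$, and $R=\|\zeta\|_4^2+\|z\|+\|g\|$. Since $\|H\|\le L^3$ everywhere, $\|g\|\le C\sqrt d$ and $\|R\|_{L^m}\le C_m\sqrt d$.

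A leapfrog step of size $t$ from position $v$ to position $v'$ has log acceptance ratio
$$
F_t(v,v')=U(v)-U(v')+\tfrac12\big(g(v)+g(v')\big)^\top(v'-v)+\tfrac{t^2}8\big(\|g(v)\|^2-\|g(v')\|^2\big),
$$
which is antisymmetric in $(v,v')$. Put $\xi(s)=x+sz-s^2g/2$, $s_1=\theta$, and $s_2=\theta-t$. Composing the two leapfrog maps gives $\ell_\theta(t)=F_t(x_1,x_2)$, where
$$
x_1=\xi(s_1),\qquad x_2=\xi(s_2)+\tfrac12ts_2\big(g(x_1)-g\big).
$$
We have $\|x_2-x_1\|\le CtR$, which proves the third bound. Also $\|x_2-\xi(s_2)\|\le Cu^3R$.

*Fluctuations.* Let $v$ lie on the segment from $\xi(s_2)$ to $x_2$. Then $\|v-x_1+tz\|\le Cu^2R$, and
$$
\nabla_vF_t(x_1,v)=\tfrac12\big[g(x_1)-g(v)-H(v)(x_1-v)\big]-\tfrac{t^2}4H(v)g(v).
$$
The bracket is $A^\top$ applied to a vector with entries $O(\min\{|h_i|,h_i^2\})$, where $h=A(v-x_1)$. Since
$$
\min\{|h_i|,h_i^2\}\le4t^2\zeta_i^2+2|h_i+t\zeta_i|,
$$
this gradient has norm at most $Cu^2R$. By antisymmetry, the same argument bounds the gradient in the first argument.

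The Jacobians of $x_1$ and $x_2$ in $z$ have norm $O(u)$, so $\|\nabla_z\ell_\theta(t)\|\le Cu^3R$. The second bound now follows from the Gaussian inequality $\|\phi-\mathbb E\phi\|_{L^m}\le C_m\big\|\|\nabla\phi\|\big\|_{L^m}$ (Pisier, 1986). The gradient bound also gives
$$
\mathbb E\ell_\theta(t)=\mathbb EF_t(\xi(s_1),\xi(s_2))+O(u^5d).\tag{1}
$$

*Mean.* Let $b_i=1+|\gamma_i|$, and call $i$ *regular* if $ub_i\le1$. Set $e_i=ub_i^2$ for regular $i$ and $e_i=b_i^2$ otherwise. Let $b_i^0$ be the value of $b_i$ at $x_0$. For irregular $i$, considering the cases $b_i\le2b_i^0$ and $b_i>2b_i^0$ gives
$$
b_i^2\le16u^2(b_i^0)^4+4(b_i-b_i^0)^2 .
$$
Hence $\sum_ie_i\le C(u+\varepsilon)d$. Below, derivatives of $V_i$ without an argument are evaluated at $A_i^\top x$.

The first three terms of $F_t(\xi(s_1),\xi(s_2))$ are a sum of trapezoid rule errors
$$
T_i=\frac{h_i^3}2\int_0^1\lambda(1-\lambda)\,V_i'''\big(A_i^\top\xi(s_1)+\lambda h_i\big)\,d\lambda ,
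$$
where now $h_i=(s_2-s_1)(\zeta_i-\bar s\gamma_i)$ and $\bar s=(s_1+s_2)/2$. For regular $i$,
$$
\begin{aligned}
(\zeta_i-\bar s\gamma_i)^3&=\zeta_i^3-3\bar s\gamma_i\zeta_i^2+O\big(u^2b_i^2(1+|\zeta_i|)\big),\\
V_i'''\big(A_i^\top\xi(s_1)+\lambda h_i\big)&=V_i'''+V_i^{(4)}\big(s_1+\lambda(s_2-s_1)\big)\zeta_i+O\big(u^2(b_i+\zeta_i^2)\big).
\end{aligned}
$$
Multiplying and integrating,
$$
\mathbb ET_i=\tfrac18t^2(s_2^2-s_1^2)\big(V_i^{(4)}\|A_i\|^4-V_i'''\|A_i\|^2\gamma_i\big)+O(u^4e_i).\tag{2}
$$
For irregular $i$, the bound on $V_i''$ gives $\mathbb E|T_i|\le C\,\mathbb Eh_i^2\le Cu^4b_i^2$, so (2) still holds.

For the last term of $F_t$, let $|s|\le u$ and write $g(\xi(s))-g=A^\top v$. Then $v_i=sV_i''\zeta_i+O(u^2(\zeta_i^2+|\gamma_i|))$, so
$$
\mathbb E\|A^\top v\|^2=s^2\|H\|_F^2+O(u^3d).
$$
Using this expansion of $v_i$ for irregular $i$, and one more Taylor term for regular $i$, we get
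$$
2\gamma_i\,\mathbb Ev_i=s^2\big(V_i'''\|A_i\|^2\gamma_i-V_i''\gamma_i^2\big)+O(u^2e_i).
$$
These two estimates determine $\mathbb E\|g(\xi(s))\|^2-\|g\|^2$. We combine them with (1), (2), and the identities $t^2(s_2^2-s_1^2)=t^3(t-2\theta)$ and
$$
8\Psi(x)=\sum_i\big(V_i''\gamma_i^2-2V_i'''\|A_i\|^2\gamma_i+V_i^{(4)}\|A_i\|^4\big)-\|H\|_F^2 .
$$
This gives the first bound with $\Psi(x)$ in place of $\Psi(x_0)$.

Between $x_0$ and $x$, the vectors $\gamma$ and $(V_i^{(k)})_i$ for $k=2,3,4$ change by $O(\varepsilon\sqrt d)$ in Euclidean norm. So does $H$ in Frobenius norm. Cauchy–Schwarz and the bound on $\|Ag(x_0)\|_4$ then give $|\Psi(x)-\Psi(x_0)|\le C\varepsilon d$. ∎

### A.2 The reversibility check

The thresholds $\alpha$ and $\beta$ have densities $2e^{-s}(1-e^{-s})$ and $2e^{-2s}$. In particular,
$$
\mathbb P(\alpha\le s)\le s^2,\qquad\mathbb P(\beta\le s)\le2s,\qquad\mathbb P(\alpha\ge s)\le2e^{-s}.
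$$
Also $\mathbb P(\beta\le s\le\alpha)=2e^{-s}(1-e^{-s})$. The selected step always satisfies
$$
|\ell(\theta_\mu)|\le\alpha,\qquad\beta\le\max\{|\ell(\theta_\mu)|,|\ell(r\theta_\mu)|\}.\tag{3}
$$
Let $w_j(x,z)$ be the probability, over $(\alpha,\beta)$, that both searches return $j$.

For $d^{0.7}\le D\le 2d$, consider the condition
$$
|\mathbb E\ell(\theta)|\asymp\theta^4D,\qquad\|\ell(\theta)-\mathbb E\ell(\theta)\|_{L^m}\le C_m\theta^3\sqrt d\quad\text{for all }m.\tag{4}
$$
By Markov's inequality, (4) implies
$$
\mathbb P(|\ell(\theta)|\le\alpha)\le2e^{-c\theta^4D}+C_m(\theta D/\sqrt d)^{-m}.\tag{5}
$$
An upward search passes a grid point only if $|\ell|<\beta<\alpha$ there. So if $\theta_0\le\bar\theta\asymp\sqrt{D/d}$ and (4) holds for $\theta\le\bar\theta$, applying (5) at the largest grid point not exceeding $\bar\theta$ gives
$$
\mathbb P(\theta_\mu>\bar\theta)=O(d^{-20}).\tag{6}
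$$

**Lemma A.1.** *Let $d^{0.7}\le D\le d$ and $\bar\theta\asymp\sqrt{D/d}$. Suppose (4) holds for $\theta\le\max\{\bar\theta,\theta_0\}$. Suppose also that, for $\theta\le\bar\theta$ and all $m$,*
$$
|\mathbb E\ell_\theta(r\theta)|\le(1-c)|\mathbb E\ell(\theta)|,\qquad\|\ell_\theta(r\theta)-\mathbb E\ell_\theta(r\theta)\|_{L^m}\le C_m\theta^3\sqrt d .
$$
*Put $s_j=\theta_jD/\sqrt d$ and $\sigma=d^2/D^3$. Consider the two cases*

*(i) $\theta_0\le d^{-1/5}$, with $\rho=\sigma(1+s_0)^6$;*

*(ii) $D\ge d/4$ and $C_0(\log d/d)^{1/4}\le\theta_0\le1$, with $\rho=\sigma^2$.*

*In either case (6) holds, and $\sum_{\theta_j\le\bar\theta}(1+s_j)^2\|w_j\|_{L^2}\le C\rho$.*

**Proof.** Fix $\theta=\theta_j\le\bar\theta$. Write $\ell=\ell(\theta)$, $\ell^\dagger=\ell_\theta(r\theta)$, and $s=s_j$. Then $\theta^3\sqrt d=\sigma s^3$ and $\theta^4D=\sigma s^4$. The variable
$$
\Xi=\frac{|\ell-\mathbb E\ell|+|\ell^\dagger-\mathbb E\ell^\dagger|}{\sigma s^3}
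$$
has bounded moments of every order. On the event $\{|\ell|<|\ell^\dagger|\}$ we have $c|\mathbb E\ell|\le\Xi\sigma s^3$. Hence on this event $\Xi\ge cs$ and $|\ell^\dagger|\le C\Xi\sigma s^3$.

For $j<0$, the backward search returns $j$ only if $|\ell|\le\alpha<|\ell^\dagger|$. For $j>0$, it does so only if $|\ell|<\beta\le|\ell^\dagger|$. For $j=0$, it does so only if $\beta\le\max\{|\ell|,|\ell^\dagger|\}$. Therefore
$$
\|w_j\|_{L^2}\le\begin{cases}C\sigma^2s_j^6(1+s_j)^{-12},&j<0,\\ C\sigma(s_0^3+s_0^4),&j=0,\\ C\sigma s_j^3(1+s_j)^{-12},&j>0.\end{cases}
$$
The $s_j$ form a geometric sequence and $\sigma\le1$. Summing proves the bound in case (i), where (6) applies because $\theta_0\le\bar\theta$.

In case (ii), for $C_0$ large, (5) gives $\mathbb P(\mu\ge0)=\mathbb P(|\ell(\theta_0)|\le\alpha)=O(d^{-20})$. The terms with $j\ge0$ thus contribute $O(d^{-9})$, and the remaining terms sum to $O(\sigma^2)$. There are $O(1)$ grid points in $(\bar\theta,\theta_0]$, and by (3) and (5) each is selected with probability $O(d^{-20})$. This proves (6). ∎

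**Lemma A.2.** *Let $r$ be safe. There is $\varepsilon_0>0$ with the following property. Let $\theta=\theta_j$ and $|\kappa|\asymp1$. Suppose that every grid point $t=v\theta\le\max\{\theta_0,r\theta\}$ satisfies either*
$$
|\ell(t)-\kappa v^4|+|\ell_\theta(t)-\kappa v^3(v-2)|\le\varepsilon_0|\kappa|\max\{1,v\}^4,\tag{7}
$$
*or $v>1$ and $\min\{|\ell(t)|,|\ell_\theta(t)|\}\ge2|\kappa|$. Then $w_j\min\{1,e^{\ell(\theta)}\}\ge c$.*

**Proof.** Since $r$ is safe and $\psi(v)/v^4\to1$, we can choose $\varepsilon_0\le1/2$ so that
$$
\min\{v^4,\psi(v)\}-\varepsilon_0v^4\ge1+2\varepsilon_0\qquad\text{for }v=r,r^2,\dots
$$
Also $\psi\le1$ on $[0,1]$. So both $|\ell(t)|$ and $|\ell_\theta(t)|$ are at most $(1+\varepsilon_0)|\kappa|$ at grid points $t\le\theta$, and at least $(1+2\varepsilon_0)|\kappa|$ at the other grid points considered.

Both searches therefore return $j$ when the relevant threshold lies strictly between these two levels. That threshold is $\beta$ if $j\ge0$ and $\alpha$ if $j<0$. This event has probability at least $c$, and $\ell(\theta)=O(1)$. ∎

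### A.3 Escape from a cold start

**Proof of Theorem 4.4.** Since $H\preceq L^3I_d$, the density $\pi$ is at most the maximum of the $\mathcal N(0,L^{-3}I_d)$ density. Multiplying by the volume of $B_\varepsilon$ gives $\pi(B_\varepsilon)\le(eL^3\varepsilon^2)^{d/2}$, which is at most $2^{-d}$ for small $\varepsilon$.

The assumptions give $|\Psi(x_0)|\asymp d$. For small $\varepsilon$ and $\theta_*\le1/r$, Proposition 4.3 therefore gives (4) with $D=d$, for all $x\in B_\varepsilon$ and $\theta\le\theta_*$. Modify the chain to reject whenever $\theta_\mu>\theta_*$ or $\|z\|>2\sqrt d$. By (6), this changes an iteration from $B_\varepsilon$ with probability $O(d^{-20})$, so it suffices to study the modified chain. Let $Z$ be its increment from $x\in B_\varepsilon$.

(a) Since $\psi(r)<1$, Proposition 4.3 verifies the remaining hypotheses of Lemma A.1 with $D=d$ and $\bar\theta=\theta_*$, after decreasing $\varepsilon$ and $\theta_*$. In both cases $T=d/\rho$, and the probability of moving is $O(\rho)$. By Cauchy–Schwarz, for every unit vector $e$,
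$$
|e^\top\mathbb EZ|\le C\sum_{\theta_j\le\theta_*}(\theta_j+\theta_j^2\sqrt d)\|w_j\|_{L^2}\le\frac{C\rho}{\sqrt d},
$$
and similarly
$$
\mathbb E\|Z\|^2\le C\sum_{\theta_j\le\theta_*}\theta_j^2d\,\|w_j\|_{L^2}\le C\rho .
$$
Splitting the stopped chain into its drift and martingale parts gives
$$
\mathbb E\|X_{n\wedge\tau}-x_0\|^2\le C(n^2\rho^2/d+n\rho).
$$
Markov's inequality gives the claim for $n\le T$. For $n>T$ it is trivial.

(b) Take the grid point $\theta\in(d^{-1/4}/r,\,d^{-1/4}]$ and set $\kappa=\Psi(x_0)\theta^4$. For small $\varepsilon$ and $\theta_*$, Proposition 4.3 shows that the means of $\ell(t)$ and $\ell_\theta(t)$ satisfy (7) with $\varepsilon_0/2$ in place of $\varepsilon_0$, for all $t\le\theta_*$. By Chebyshev's inequality, (7) fails with probability $O(d^{-1/2})$ at each of the $O(\log d)$ grid points in $[1/d,\theta_*]$. By the third bound of the proposition, the failure probabilities at grid points below $1/d$ sum to $O(1/d)$.

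Lemma A.2 now shows that the step $\theta$ is accepted with probability at least $c$. Consequently $\mathbb E\|Z\|^2\ge c_1\sqrt d$.

By (3) and (5) with $m=4$,
$$
\mathbb E[\theta_\mu^2;\theta_\mu\le\theta_*]\le d^{-1/2}+C\sum_{\theta_k> d^{-1/4}}\theta_k^2\big(e^{-c\theta_k^4d}+\theta_k^{-4}d^{-2}\big)\le Cd^{-1/2}.
$$
Hence $\|\mathbb EZ\|\le C_1$. Decrease $\varepsilon$ so that $4C_1\varepsilon\le c_1$, which leaves $c_1$ and $C_1$ valid. Then $\|X_n-x_0\|^2$ has drift at least $c_1\sqrt d/2$ inside $B_\varepsilon$, and it is $O(d)$ up to and including time $\tau$. So $\mathbb E\tau\le C\sqrt d$ for the modified chain, and Markov's inequality finishes the proof. ∎

### A.4 Gaussian lower bounds

From now on $\pi=\mathcal N(0,I_d)$. Put
$$
y=\|x\|^2,\quad\delta=y-d,\quad p=x^\top z,\quad q=\|z\|^2,\quad S=2|p|+|q-d|.
$$
Then $p\sim\mathcal N(0,y)$ and $q=p^2/y+q_\perp$, where $q_\perp\sim\chi^2_{d-1}$ is independent of $p$. A step of size $t$ changes $y$ by $Q(t)$, where
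$$
Q(t)=t(2-t^2)p+t^2(q-y)+t^4y/4,\qquad\ell(t)=-t^2Q(t)/8.\tag{8}
$$
With $b_\theta=1-\theta^2/4$ and $c_\theta=1-\theta^2/2$, the involution $f_\theta$ maps $(y,p,q)$ to
$$
\big(y+Q(\theta),\ \ (\theta^2b_\theta-c_\theta^2)p+\theta c_\theta(b_\theta y-q),\ \ q-b_\theta Q(\theta)\big).\tag{9}
$$
In particular, $Y_n=\|X_n\|^2$ is a Markov chain. Its kernel $\bar K$ is reversible for $\nu=\chi^2_d$.

Let $y=O(d)$, $\theta,t\le1$, and $u=\max\{\theta,t\}$. By (8) and (9), $\ell(t)$ and $\ell_\theta(t)$ are affine in $(p,q)$ with slopes $O(t^3)$, and
$$
\begin{aligned}
8\ell(t)/t^3&=-2p+t\delta+O(tS+t^3d),\\
8\ell_\theta(t)/t^3&=2p+(t-2\theta)\delta+O(uS+u^3d).
\end{aligned}\tag{10}
$$
Their means are their values at $(p,q)=(0,d)$, where $S=0$. In particular, $\mathbb E\ell(t)=t^4(\delta-t^2y/4)/8$.

Call an iteration *exceptional* if $S>d^{0.55}$, $\alpha>d^{0.05}$, or $\theta_\mu<d^{-10}$. From $y\le3d$ this has probability $O(d^{-20})$; for the last event, use (3) and (10). By (3) and (8),
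$$
|Q(\theta_\mu)|\le\begin{cases}S+C\sqrt d,&\theta_\mu\le d^{-1/4},\\ 8\alpha\sqrt d,&\theta_\mu>d^{-1/4}.\end{cases}
$$
So an iteration that is not exceptional changes $y\le3d$ by at most $d^{0.6}$.

**Proof of Proposition 4.6.** Start from $y=d/2$. Given $z$, the probability of selecting and accepting $\theta_j$ is at most $e^{\ell(\theta_j)}$. As in the energy jump bound of Liu et al. (2025), we use $se^{-s}\le1/e$. With (8), it gives $Q(t)_+e^{\ell(t)}\le8/(et^2)$. So for $y\le d$,
$$
\mathbb E(Y_1-y)_+\le\mathbb E\sup_{t\le d^{-1/4}}|Q(t)|+\sum_{\theta_j>d^{-1/4}}\frac8{e\theta_j^2}\le C\sqrt d .
$$
The probability of reaching $3d/4$ within $n$ steps is thus at most $Cn/\sqrt d$. Since $\nu([0,3d/4])=o(1)$, the first claim follows.

For a fixed step size $\theta$, let $\lambda=\sqrt{\log d/d}$. If $\theta^2\ge\lambda$, then $\mathbb E(Y_1-y)_+\le8/(e\lambda)$, and the same argument gives $t_{\rm mix}\ge c\lambda d$.

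If $\theta^2<\lambda$, then $Q(\theta)\le2\lambda(d-y)$ whenever $d-y\ge d^{0.9}$ and $S\le d^{0.55}$. With probability $1-o(1)$, therefore, $d-Y_n\ge(1-2\lambda)^nd/2\ge d^{0.9}$ for all $n\le c\lambda^{-1}\log d$. Both $\lambda d$ and $\lambda^{-1}\log d$ equal $\sqrt{d\log d}$. ∎

**Proof of Theorem 4.5, lower bounds.** Part (b) follows from Proposition 4.6.

For (a), we apply Lemma A.1. In case (i) take $D=\min\{d/4,\sqrt d/\theta_0\}$, so that $s_0\le1$. In case (ii) take $D=d/4$. Let $\bar\theta$ be a small multiple of $\sqrt{D/d}$. By (10), the formula for $\mathbb E\ell(t)$, and $\psi(r)<1$, the hypotheses hold for all $y\in[d-2D,d-D]$. For such $y$ and for $\theta_j\le\bar\theta$,
$$
\|Q(\theta_j)\|_{L^2}\le C(\theta_j\sqrt d+\theta_j^2D)\le C(1+s_j)^2d/D .
$$

Start from $y=d/2$. Let $\phi(y)$ be the point of $[d-5D/3,\,d-4D/3]$ nearest to $y$, and stop the chain when it first exceeds $d-4D/3$. From $y<d-2D$, only an exceptional iteration can change $\phi$. From the remaining states, Lemma A.1 and Cauchy–Schwarz bound the expected change in $\phi$ by $C\rho d/D$. The probability of stopping by time $n$ is therefore at most $Cn\rho d/D^2$.

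Since $\nu([0,d-D])=o(1)$, we get $t_{\rm mix}\ge cD^2/(\rho d)$. This is of order $\min\{d^2,d^{-1/2}\theta_0^{-5}\}$ in case (i) and $d^3$ in case (ii). The two cases cover all $\theta_0\le1$, which also gives the last assertion of (a). ∎

### A.5 Gaussian upper bounds

The proof has three stages: the radius drifts towards its typical range, the radius mixes, and the direction mixes.

We need one anticoncentration estimate. Let $y\asymp d$, $\theta=O(d^{-1/6})$, and $t\le1$, and fix $q_\perp$. By (8) and (9), on $|p|\le d^{0.6}$ the derivatives in $p$ of $-8\ell(t)/t^3$ and $8\ell_\theta(t)/t^3$ both equal $2-t^2+o(1)\ge1/2$. Hence
$$
\operatorname{Leb}\big\{|p|\le d^{0.6}:\min\{|\ell(t)|,|\ell_\theta(t)|\}\le s\big\}\le64s/t^3 .\tag{11}
$$

The *censored chain* is the chain that rejects at every exceptional iteration.

**Lemma A.3.** *There is a constant $G\ge1$ for which the following holds. Suppose either*

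*(i) $r$ is safe, $D=d^{11/16}$, and $T=\sqrt d$; or*

*(ii) $Gd^{-1/2}\le\theta_0\le d^{-1/4}$, $D=G\sqrt d/\theta_0$, and $T=d^{-1/2}\theta_0^{-5}$.*

*Then, from any $y\in[d/2,2d]$ and with probability at least $0.95$, the censored chain reaches $\{|\delta|\le D\}$ within $CT$ steps without leaving $[d/3,5d/2]$.*

**Proof.** Let $y\in[d/3,5d/2]$ with $|\delta|\ge D$, and let $I=-\operatorname{sign}(\delta)(Y_1-y)$ be the inward displacement. Put $b(s)=\sqrt s$ in case (i) and $b(s)=\theta_0^6s^2$ in case (ii). We claim that
$$
\mathbb EI_+\ge c\,b(|\delta|),\qquad\mathbb EI_-\le10^{-3}\,\mathbb EI_+ .\tag{12}
$$

*Inward moves.* We work on the event $S\le C\sqrt d$, which has probability at least $1/2$.

In case (i), take a grid point $\theta\asymp|\delta|^{-1/4}$ and set $\kappa=\theta^4\delta/8$. Then $S=o(\theta|\delta|)$, and $u^2d=o(|\delta|)$ for $u\le d^{-0.16}$. So (10) gives (7) for all $t\le d^{-0.16}$, a range that includes $r\theta$. By (11), the second alternative of Lemma A.2 holds at all grid points in $(d^{-0.16},1]$, except with probability $O(d^{-0.02})$. Thus $\theta$ is accepted with probability at least $c$, and then $I=(1+o(1))\theta^2|\delta|\asymp\sqrt{|\delta|}$.

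In case (ii), $\theta_0|\delta|\ge G\sqrt d$. For large $G$, (10) shows that $8\ell(\theta_0)/(\theta_0^4\delta)\in[1/2,3/2]$, and in particular $\ell(\theta_0)=O(1)$. Both searches return 0 when $\beta\le|\ell(\theta_0)|\le\alpha$. So a move with $I\ge\theta_0^2|\delta|/2$ has probability at least $c\theta_0^4|\delta|$, where $c$ does not depend on $G$.

*Outward moves.* Let $\bar\theta=\sqrt{|\delta|/(2d)}\le1$. For $t\le\bar\theta$, (8) gives
$$
\operatorname{sign}(\delta)Q(t)\le tS-t^2|\delta|/2\le S^2/(2|\delta|).\tag{13}
$$
If $\theta_\mu>\bar\theta$, then $|Q(\theta_\mu)|\le16\alpha d/|\delta|$ by (3). Hence $\mathbb EI_-\le Cd/|\delta|$, which is $o(\sqrt{|\delta|})$ in case (i).

In case (ii), applying (6) with $|\delta|$ in place of $D$ shows that steps above $\bar\theta$ contribute $O(d^{-19})$. By (13), a smaller step moves outward only if $\theta_\mu<2S/|\delta|$. In a non-exceptional iteration, (3) and (10) then force $\beta\le CS^4/|\delta|^3$. So
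$$
\mathbb EI_-\le C\,\mathbb ES^6/\delta^4+O(d^{-19})\le Cd^3/\delta^4\le CG^{-6}b(|\delta|).
$$
Taking $G$ large proves (12).

*Hitting time.* Assume $|Y_0-d|>D$, and let $Z_n=\operatorname{sign}(Y_0-d)(Y_n-d)$. Stop when $Z_n\le D$ or $Y_n\notin[d/3,5d/2]$. Jumps are at most $d^{0.6}<D$, so $Z_n$ stays positive. The function
$$
\phi(s)=\int_0^s\frac{dv}{b(\max\{v,D\})}
$$
is increasing and concave, with $\phi(d)\le CT$. By (12), $\phi(Z_n)$ has drift at most $-c$. So the stopping time has mean at most $CT$.

The net inward displacement up to this time is at most $d$. By (12), the total outward displacement therefore has mean at most $d/999$. Leaving $[d/3,5d/2]$ needs outward displacement at least $d/6$, so it has probability below $0.01$. Markov's inequality finishes the proof. ∎

For $d^{1/3}\le M\le5d$, let
$$
J_M=\big\{y\in[d/\Lambda,\Lambda d]:|y-d|\le\Lambda\sqrt{Md}\big\}.
$$
By Chernoff's bound, we can fix an absolute constant $\Lambda\ge4$ with $\nu(J_M^c)\le e^{-4M}$. On $J_M$, the density of $\nu$ satisfies
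$$
|(\log\nu)'|\le C\sqrt{M/d},\qquad-(\log\nu)''\ge c/d .\tag{14}
$$

**Lemma A.4.** *Let $r>1$ and $\theta_0\le1$. There is $h\asymp\sqrt{d/M}$ such that, for $y_1,y_2\in J_M$ with $|y_1-y_2|\le h$, the measure $\bar K(y_1,\cdot)\wedge\bar K(y_2,\cdot)$ has mass at least $\omega_M$. Here one may always take $\omega_M=c\,dM^{-3}$, and one may take $\omega_M=c\sqrt d\,M^{-3/2}$ if $\theta_0^2M\le5G^2$.*

*Moreover, from each $y\in J_M$, with probability at least $\omega_M$ the chain accepts a step of size $\theta\asymp M^{-1/2}$ with $S=O(\sqrt d)$.*

**Proof.** Let $\varepsilon_1>0$ be a small constant, chosen below. We restrict to $|q_\perp-d|\le\sqrt d$ and $p\in[P\sqrt d,2P\sqrt d]$, for a constant $P\ge1$. In each case we choose a grid point $\theta=\theta_j\asymp M^{-1/2}$ and set $\sigma=\theta^3\sqrt d\asymp\sqrt d\,M^{-3/2}$. Note that $\sigma=O(1)$.

*Case 1: $\varepsilon_1^2<\theta_0^2M\le5G^2$.* Take $j=0$. Then $\theta|\delta|+\theta^3d=O(\sqrt d)$, so for $P$ large, (10) gives $|\ell(\theta)|\asymp\sigma$. Both searches return 0 when $\beta\le|\ell(\theta)|\le\alpha$. Thus $w_0\ge c\sigma$. Call every $p$ in the range *good*.

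*Case 2: all other $\theta_0$.* Take $P=1$ and $\theta\sqrt M\in(\varepsilon_1/r,\varepsilon_1]$. Then $j\ge0$ if $\theta_0^2M\le5G^2$. Put $\kappa=\theta^3p/4\in[\sigma/4,\sigma/2]$.

For a constant $v_0\ge r$, call $p$ *good* if $|\ell(t)|$ and $|\ell_\theta(t)|$ exceed $r^2\sigma$ at all grid points $t\in(v_0\theta,1]$. By (11), for each $q_\perp$ the other values of $p$ have measure at most $Cv_0^{-3}\sqrt d$. Fix $v_0$ so that this is at most $\sqrt d/100$.

For $t\le v_0\theta$, (10) shows that $|\ell(t)|$ and $|\ell_\theta(t)|$ both equal $\kappa(t/\theta)^3(1+O(v_0^3\varepsilon_1))$. So for $\varepsilon_1$ small and $p$ good, both are at most $r\kappa$ at grid points $t\le\theta$, and at least $r^2\kappa$ at grid points $t\in(\theta,1]$. Both searches return $j$ when the relevant threshold lies in $(r\kappa,r^2\kappa)$. Thus $w_j\ge c\sigma$ if $j\ge0$, and $w_j\ge c\sigma^2$ if $j<0$.

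In both cases $\ell(\theta)=O(1)$, which proves the last assertion.

For the overlap, fix $q_\perp$ and let $h=\theta\sqrt d/10$. The map $(y,p)\mapsto y+Q(\theta)$ has derivative $(2+o(1))\theta$ in $p$, and derivative in $[0,1]$ in $y$. So the images of the good values of $p$ for $y_1$ and for $y_2$ intersect in a set of measure at least $\theta\sqrt d$. On this set, both conditional proposal densities are at least $c/(\theta\sqrt d)$. Multiplying by the acceptance probability and integrating over $q_\perp$ gives the claim. ∎

The next lemma turns this overlap into a mixing bound. Combining overlap with a profile inequality is a standard strategy (Goel et al., 2006; Andrieu et al., 2024). We need a version that is linear in $\omega_M$ and does not assume laziness.

**Lemma A.5.** *Let $d^{1/3}\le M\le5d$. Suppose the law of $Y_n$ dominates $\varphi\nu$, where $0\le\varphi\le e^M$ and $\nu(\varphi)\ge0.9$. After $C(M/\omega_M+d^{1/3}\log d)$ further steps, the law of the chain is within $0.1+o(1)$ of $\nu$ in total variation.*

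**Proof.** We first show that if $0\le\varphi\le e^M$, $\nu(\varphi)\le1$, and $W=\operatorname{Var}_\nu\varphi\ge e^{-M}$, then
$$
W-\operatorname{Var}_\nu(\bar K\varphi)\ge c\,\frac{\omega_M}M\,W\log(e+W).\tag{15}
$$
Let $\Gamma(y)=\int(\varphi(y)-\bar K\varphi(v))^2\,\bar K(y,dv)$. By reversibility, $\nu(\Gamma)$ equals the left side of (15). For $y_1,y_2$ as in Lemma A.4, integrating over the overlap gives
$$
\omega_M(\varphi(y_1)-\varphi(y_2))^2\le2\Gamma(y_1)+2\Gamma(y_2).
$$

Divide $J=J_M$ into equal cells of length between $h/4$ and $h/2$. Let $\bar\varphi$ interpolate linearly between the cell averages of $\varphi$, placed at the midpoints, and let it be constant on the two outer half cells. By (14), the density of $\nu$ varies by a bounded factor over adjacent cells. With $\mathcal E=\nu(\Gamma)/\omega_M$, the last display therefore gives
$$
\int_J(\varphi-\bar\varphi)^2d\nu+h^2\int_J(\bar\varphi')^2d\nu\le C_2\mathcal E .
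$$
For the same reason, $\int_J\bar\varphi\,d\nu\le C$.

If $C_2\mathcal E\ge W/8$, then (15) holds because $W\le e^M$. Otherwise, let $\nu_J$ be $\nu$ conditioned on $J$, and let $\bar W=\operatorname{Var}_{\nu_J}\bar\varphi$. Then
$$
W\le\nu\big((\varphi-\nu_J(\bar\varphi))^2\big)\le e^{-2M}+2C_2\mathcal E+2\bar W,
$$
so $\bar W\ge W/4$.

By the Bakry–Émery criterion (Bakry et al., 2014), a density on an interval whose logarithm has second derivative at most $-c/d$ satisfies Poincaré and log-Sobolev inequalities with constants $O(d)$. Thus
$$
\bar W+\operatorname{Ent}_{\nu_J}(\bar\varphi^2)\le Cd\,\mathcal E/h^2\le CM\mathcal E .
$$
Jensen's inequality gives
$$
\operatorname{Ent}_{\nu_J}(\bar\varphi^2)\ge\nu_J(\bar\varphi^2)\log\frac{\nu_J(\bar\varphi^2)}{\nu_J(\bar\varphi)^2}\ge\bar W\log(1+c\bar W).
$$
This proves (15).

By reversibility, densities evolve as $\varphi\mapsto\bar K\varphi$, which preserves the bound $e^M$. By (15), while $W\ge1$, each step multiplies $\log W$ by at most $1-c\omega_M/M$. So $W\le e^{M/5}$ after $CM/\omega_M$ steps. Truncating the density at $e^{M/2}$ then removes mass at most $(1+W)e^{-M/2}\le e^{-M/4}$.

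We repeat this with $M/2$ in place of $M$, until $M<2d^{1/3}$. The times form a geometric series, and the total mass removed is $o(1)$. At the last level $\omega_M\ge c$, and (15) gives $W\le1/d$ after $Cd^{1/3}\log d$ more steps. The law of the chain then dominates a measure within $o(1)$ of $0.9\,\nu$. ∎

**Lemma A.6.** *Let $r>1$ and $\theta_0\le1$. If $\|X_0\|^2\sim\nu$, then after $\lceil d^{0.4}\rceil$ steps the law of the chain is within $o(1)$ of $\pi$ in total variation.*

**Proof.** Let $\phi_n$ be the angle between $X_{n-1}$ and $X_n$, and let $\Sigma=\sum_n\sin^2\phi_n$ over these steps. With probability $1-o(1)$, the stationary chain $Y_n$ stays in $J_{d^{1/3}}$. An accepted step of size $\theta$ has $\sin^2\phi_n=\theta^2q_\perp/Y_n$. By Lemma A.4, each step from $J_{d^{1/3}}$ thus has conditional probability at least $c$ of contributing $cd^{-1/3}$ to $\Sigma$. So $\Sigma\ge10\log d$ with probability $1-o(1)$.

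Condition on $X_0$, the radii, and the angles. The direction of the component of $z$ orthogonal to $x$ is uniform and plays no part in selection or acceptance. So $X_n/\|X_n\|$ is a walk on the sphere with step angles $\phi_n$ and uniform tangent directions.

We use two classical facts about spherical harmonics (Müller, 1966). The harmonics of degree $k$ form a space of dimension $n_k\le\binom{d-1+k}k$. A step of angle $\phi$ acts on them as multiplication by
$$
P_k(\cos\phi)=\mathbb E(\cos\phi+i\zeta\sin\phi)^k,
$$
where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The conditional $\chi^2$ divergence of the final direction from the uniform law is therefore $\sum_{k\ge1}n_k\prod_nP_k(\cos\phi_n)^2$.

Write the unit vector as a normalized Gaussian vector. Then $(d-1)(1-\zeta^2)$ is the conditional mean, given $\zeta$, of a $\chi^2_{d-2}$ variable. By Jensen's and Bernoulli's inequalities,
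$$
|P_k(\cos\phi)|\le\mathbb Ee^{-\frac k2(1-\zeta^2)\sin^2\phi}\le\Big(1+\frac{k\sin^2\phi}{d-1}\Big)^{-\frac{d-2}2}\le\Big(1+\frac k{d-1}\Big)^{-\frac{d-2}2\sin^2\phi}.
$$
Bernoulli's inequality also gives
$$
n_k\le\prod_{i=1}^{d-1}\Big(1+\frac ki\Big)\le\Big(1+\frac k{d-1}\Big)^{(d-1)(1+\log d)}.
$$
When $\Sigma\ge10\log d$, the divergence is thus at most $\sum_{k\ge1}(1+\frac k{d-1})^{-(d-1)\log d}=o(1)$. Since the squared radius has law $\nu$, the result follows. ∎

**Proof of Theorem 4.5, upper bounds.** Let $T$ be the claimed order of $t_{\rm mix}$. If $r$ is safe, take $D$ from Lemma A.3(i). If $r$ is resonant and $Gd^{-1/2}\le\theta_0\le d^{-1/4}$, take $D$ from Lemma A.3(ii). Otherwise take $D=d$. Put $M=5D^2/d$. Lemma A.4 then gives the following values.

| Case | $M$ | $M/\omega_M$ |
|---|---|---|
| $r$ safe | $5d^{3/8}$ | $\asymp M^4/d\asymp\sqrt d$ |
| $r$ resonant, $\theta_0< Gd^{-1/2}$ | $5d$ | $\asymp M^{5/2}/\sqrt d\asymp d^2$ |
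| $r$ resonant, $Gd^{-1/2}\le\theta_0\le d^{-1/4}$ | $5G^2\theta_0^{-2}$ | $\asymp M^{5/2}/\sqrt d\asymp d^{-1/2}\theta_0^{-5}$ |
| $r$ resonant, $\theta_0\ge C_0(\log d/d)^{1/4}$ | $5d$ | $\asymp M^4/d\asymp d^3$ |

In every case $M/\omega_M\asymp T$.

With probability at least $0.95$, the censored chain reaches $\{y\in[d/3,5d/2]:|\delta|\le D\}\subset J_M$ within $CT$ steps. This follows from Lemma A.3, and is immediate when $D=d$. From there, by Lemma A.4, its next move takes expected time $O(1/\omega_M)$. Exceptional iterations occur in this period with probability $o(1)$.

Hence there is $n_1=O(T)$ such that, with probability at least $0.9$, the original chain accepts by time $n_1$ a step of size at least $d^{-10}$ that lands in
$$
E=\{y\in[d/4,3d]:|\delta|\le2D\}.
$$

For a step of size $\theta$, the proposed value of $y$ is $\theta^2q_\perp$ plus an independent variable, so its density is at most $\theta^{-2}$. Summed over the grid points above $d^{-10}$, this is $O(d^{20})$. On $E$, the density of $\nu$ is at least $d^{-1}e^{-\delta^2/d}\ge d^{-1}e^{-4D^2/d}$.

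Decompose according to the time of the first such step. Since $\bar K$ preserves upper bounds on densities relative to $\nu$, the law of $Y_{n_1}$ dominates a measure $\varphi\nu$ with $\nu(\varphi)\ge0.9$ and
$$
\varphi\le Cn_1d^{21}e^{4D^2/d}\le e^M .
$$

By Lemma A.5, after $O(T)$ more steps the law of $Y$ is within $0.1+o(1)$ of $\nu$. By coupling the radius, the law of $X$ is within the same distance of a law whose squared radius is exactly $\nu$-distributed. By Lemma A.6, after $\lceil d^{0.4}\rceil=O(T)$ further steps, the distance to $\pi$ is at most $0.1+o(1)\le1/4$. ∎
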